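# Doubly Robust Average Derivatives with a Random Coefficient First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average derivative in nonparametric instrumental variables regression has a doubly robust moment function whenever a certain integral equation can be solved. This paper asks whether it can be solved when people differ in their response to the instrument. The instrument is normal and the first stage is linear with a positive random slope $A$. If the slope is independent of the intercept and has suitable moments, a solution exists when $E[A^{s-1}]/E[A^s]$ is bounded and analytic on $\operatorname{Re}s>-1/2$, and none exists when this ratio has a pole in the closed half plane. For finitely many types with shares $p$ and slopes $a$ that satisfy a separation condition, a solution exists exactly when $p^2/a$ for the steepest type exceeds its sum over the other types. We also find the exact exponent of the minimax rate over Hölder classes for finitely many types whose first stage lines are concurrent or separated. For equally frequent separated types it depends on the Hausdorff dimension of a Cantor set generated by the first stage. The rate results take the first stage distribution as known, with additive noise that is zero or a sum of scaled exponential variables. The negative results for separated types exclude countably many values of the instrument mean.

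**Keywords:** Average derivative, double robustness, instrumental variables, random coefficients, minimax rate.

**JEL classification:** C14; C26.

## 1 Introduction

Average derivatives summarize how an outcome responds to a continuous regressor. Demand elasticities and returns to schooling are examples in which the regressor is endogenous. Chernozhukov, Escanciano, Ichimura, and Newey (2016; CEIN henceforth) give a doubly robust moment function for the average derivative in the nonparametric instrumental variables (NPIV) model. It uses a function $q$ of the instrument $x$ whose conditional mean given the regressor $w$ is minus the derivative of the log density of $w$. We call $q$ a representer. CEIN assume that one exists, and in their Corollary 13 exhibit one for Gaussian $w$ with $E[x|w]$ linear.

When $x$ is normal and $w$ is linear in $x$ plus independent noise, the representer is the ordinary linear instrument. This paper asks what becomes of it when the first stage slope varies across individuals. All slopes are positive, so there are no defiers.

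The answer is delicate even for two types. Let their shares be $p_0,p_1$ and their slopes $a_0>a_1$. A representer exists if and only if

$$p_1^2/a_1<p_0^2/a_0.$$

Two equally frequent types therefore never admit one, however close their slopes. A slope uniformly distributed on a compact interval of positive numbers, independently of the intercept, always does. Both facts come from the complex zeros of $E[A^s]$.

With three or more types the intercepts matter. Take slopes $6,3,2$ and shares $.6,.2,.2$. A representer then exists if and only if the three first stage lines do not pass through a common point. For types that are separated in a sense defined below, the obstruction to a representer lies on a Cantor set of instrument values. Suppose such types are equally frequent, there is no further first stage noise, and the structural function has Hölder smoothness $\alpha>1$. For all but countably many instrument means, the minimax risk with a known first stage distribution is

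$$n^{-(\alpha-D)/(2\alpha+1-D)+o(1)},$$

where $D$ is the Hausdorff dimension of that set.

Several lines of earlier work bear on these results. Ai and Chen (2007, 2012) developed root-n estimation and efficiency theory for this parameter. Severini and Tripathi (2012) showed that a representer is necessary for root-n estimability. Santos (2011) and Bennett et al. (2023) assume a representer or something stronger, and Chen, Chen, and Tamer (2022) assume positive information. Slower rates for functionals are treated by Breunig and Johannes (2016) under conditions linking the conditional expectation operator to a smoothness scale, and by Chen and Pouzo (2015) through sieve variances. These papers leave open which case a given random coefficient first stage falls into.

Our use of a modulus of continuity follows Donoho (1994), and the reduction to a regression on $x$ follows Chen and Reiss (2011). Mellin transforms are used for multiplicative measurement error by Belomestny and Goldenshluger (2020). Our test functions for separated types adapt a standard construction of eigenfunctions of transfer operators; see Gundlach and Latushkin (2003) for that spectral theory.

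What is new here, to our knowledge, are the existence criteria and the exact rate exponents, stated in terms of the first stage coefficients. Our upper bounds treat the distribution of $(w,x)$ as known. The lower bounds apply all the more when it is not.

Section 2 relates representers to double robustness and minimax risk. Section 3 treats slopes that are independent of the intercept. Section 4 considers polynomial instruments. Section 5 treats separated types. The longer proofs are in the Appendix.

## 2 Representers and Minimax Risk

The observations $z_i=(y_i,w_i,x_i)$ are i.i.d. with scalar components, and

$$E[y-\gamma_0(w)|x]=0,\qquad \beta_0=E[\gamma_0'(w)].$$

Completeness is not assumed. Write $Th(x)=E[h(w)|x]$ and $L(h)=E[h'(w)]$, and let $\|\cdot\|$ be the mean square norm for functions of $x$. The moment function of CEIN, with unit weight, is

$$g(z,\beta,\gamma)=\gamma_1'(w)-\beta+\gamma_2(x)[y-\gamma_1(w)]. \tag{2.1}$$

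Its expectation at $\beta_0$ is $L(h)-E[\gamma_2(x)h(w)]$ for $h=\gamma_1-\gamma_0$. This vanishes for every $\gamma_2$ when $\gamma_1$ is correct. Double robustness also needs a value of $\gamma_2$ at which it vanishes for every $\gamma_1$.

DEFINITION 1: *A function $q$ is a representer if $\|q\|<\infty$ and $E[q(x)h(w)]=L(h)$ for every smooth $h$ with compact support.*

By smoothing and truncation the identity extends to all continuously differentiable $h$ with $E[h(w)^2]$ and $E|h'(w)|$ finite. By the Riesz theorem, a representer exists exactly when $|L(h)|\le C\|Th\|$ for some $C$ and all smooth $h$ with compact support.

To measure the cost of nonexistence, fix $\alpha>1$ and let $\ell$ be the largest integer strictly below $\alpha$. Let $[h]_\alpha$ be the Hölder constant of $h^{(\ell)}$ with exponent $\alpha-\ell$, and let $\|h\|_\alpha=[h]_\alpha+\sum_{i\le\ell}\sup|h^{(i)}|$. Holding the distribution of $(w,x)$ fixed, define

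$$R_n=\inf_{\hat\beta}\sup E|\hat\beta-\beta_0|,\qquad \omega(\epsilon)=\sup\{|L(h)|:\|h\|_\alpha\le1,\ \|Th\|\le\epsilon\}.$$

The supremum in $R_n$ is over all $\gamma_0$ and conditional distributions of $y$ that satisfy the model with $\|\gamma_0\|_\alpha\le1$ and $E[\{y-\gamma_0(w)\}^2|x]\le2$.

LEMMA 1: *We have $\omega(n^{-1/2})/4\le R_n\le4\omega(n^{-1/2})$. The sequence $\sqrt nR_n$ is bounded away from zero. It is bounded if a representer exists and tends to infinity otherwise.*

We study the following first stage. The structural error may depend on all of its unobservables.

ASSUMPTION 1: *$w=Ax+B+\eta$, where $x\sim N(\mu,1)$, $(A,B)$, and $\eta$ are mutually independent, $A>0$, and the characteristic function of $\eta$ is nonzero on a dense set.*

For exact rates we restrict the noise $\eta$ further. The next condition allows no noise, exponential noise, and Laplace noise.

ASSUMPTION 2: *$\eta$ is a sum of $d\ge0$ independent nonzero multiples of standard exponential variables. We write $\bar\alpha=\alpha+d$.*

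Additive noise can make the NPIV problem severely ill posed, but it smooths $L$ as much as it smooths $T$.

LEMMA 2: *Under Assumption 1 the representers are the same as for $\eta=0$. If Assumption 2 also holds, $\omega$ is within constant factors of the modulus for $\eta=0$ and smoothness $\bar\alpha$.*

In particular, for constant $A$ and $B$ the function $(x-\mu)/A$ is a representer, by the integration by parts familiar from Stoker (1986).

## 3 Independent Slopes

In this Section $B=0$. An intercept independent of the slope can be regarded as part of $\eta$. First stage lines that all pass through one point are also covered, after translating $x$ and $w$. For complex $s$ let

$$M(s)=E[A^s],\qquad Q(s)=M(s-1)/M(s).$$

To see why $Q$ matters, set $\eta=0$ and apply Definition 1 to $h(w)=w_+^s$ with $\operatorname{Re}s>1$, where $w_+=\max(w,0)$. This gives

$$E[q(x)x_+^s]=Q(s)\cdot sE[x_+^{s-1}]. \tag{3.1}$$

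Since $q$ is square integrable, the left side is analytic on $\operatorname{Re}s>-1/2$. So $Q$ can have no pole there unless the last factor cancels it. The proof rules out cancellation and provides a converse.

THEOREM 3: *Let Assumption 1 hold with $B=0$ and $E[A^\sigma]<\infty$ for all $\sigma\ge-1$.*

*i) If $Q$ extends to a bounded analytic function on $\operatorname{Re}s>-1/2$, there is a representer with $\|q\|\le e^{\mu^2/4}\sup|Q|$.*

*ii) If a representer exists, $Q$ extends analytically to $\operatorname{Re}s>-1/2$, and $Q(s_0+t)=O(t^{-1/2})$ as $t\downarrow0$ whenever $\operatorname{Re}s_0=-1/2$. In particular $Q$ has no pole in the closed half plane.*

For a gamma slope with shape $\nu>1$, $Q$ is proportional to $1/(s+\nu-1)$, so a representer exists if and only if $\nu>3/2$. For a lognormal slope $Q$ is a decaying exponential, so one always exists. One also exists for a slope uniform on $[a,b]$ with $a>0$, since

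$$Q(s)=\frac{(s+1)(b^s-a^s)}{s(b^{s+1}-a^{s+1})}$$

is bounded on the half plane.

When there is no representer, the poles also determine the rate. Let $\rho$ be the supremum of the real parts of the poles of $Q$, with $\rho=-\infty$ if there are none.

THEOREM 4: *Let Assumptions 1 and 2 hold with $B=0$ and with $A$ bounded and bounded away from zero. Suppose $Q$ is bounded on $\operatorname{Re}s>\sigma$ for each $\sigma>\rho$, which is always true when $A$ has finite support. Then $R_n=n^{-\kappa+o(1)}$ with*

$$\kappa=\min\left\{\frac12,\ \frac{(\bar\alpha-\rho)_+}{2\bar\alpha+1}\right\}.$$

The second expression is the usual exponent for estimating a derivative of order $\rho$ of a regression function at one point. Here that point is where the first stage lines cross.

Two lines with different slopes always cross. With two types the zeros of $M(s)=p_0a_0^s+p_1a_1^s$ lie on one vertical line, on which $M(s-1)$ does not vanish. Thus we have

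COROLLARY 5: *Let Assumption 1 hold with $(A,B)$ taking two values, with probabilities $p_0,p_1>0$ and slopes $a_0>a_1$. For any intercepts and any $\mu$, a representer exists if and only if $p_1^2/a_1<p_0^2/a_0$. Under Assumption 2 the conclusion of Theorem 4 holds with*

$$\rho=\frac{\log(p_1/p_0)}{\log(a_0/a_1)}.$$

Every exponent in $[0,1/2]$ therefore occurs with slopes that are arbitrarily close together. Such asymptotics may set in late. Close slopes put the poles far from the real axis, where the last factor in equation (3.1) is small.

## 4 Polynomial Instruments

Proposition 12 of CEIN shows that a series IV estimator with a fixed number of terms is consistent for $\beta_0$ if its instruments span a representer. Here we check this condition for polynomials. The calculation also closes the gap between the two parts of Theorem 3 when $\mu=0$ and $A$ is bounded.

By Lemma 2 we may set $\eta=0$. A representer must satisfy $E[q]=0$ and $E[qx^k]=kE[x^{k-1}]Q(k)$ for $k\ge1$. Conversely, for bounded $A$ and square integrable $q$, these equations give $E[qe^{itw}]=itE[e^{itw}]$ on summing the power series. Fourier inversion then shows that $q$ is a representer.

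The equations for even $k$ say that $q$ is odd. Write $q=\sum_mq_mH_{2m+1}$, where the $H_k$ are the monic Hermite polynomials, with $E[H_k^2]=k!$. Integration by parts gives

$$E[H_{2m+1}(x)x^{2j+1}]=(2j+1)E[x^{2j}]\binom jm2^mm!.$$

The equations for odd $k$ thus read $Q(2j+1)=\sum_m\binom jm2^mm!\,q_m$. Binomial inversion gives

$$2^mm!\,q_m=\Delta_m,\qquad \Delta_m=\sum_{j=0}^m(-1)^{m-j}\binom mjQ(2j+1).$$

So $q$ is a polynomial only if $Q(2j+1)$ is a polynomial in $j$. For nonconstant $A$ that sequence is positive and strictly decreasing, by strict log convexity of $M$, so it cannot be one. This shows

PROPOSITION 6: *Let Assumption 1 hold with $B=0$, $\mu=0$, and $A$ bounded. A representer exists if and only if*

$$\sum_{m=0}^\infty\frac{(2m+1)!}{4^m(m!)^2}\Delta_m^2<\infty.$$

*It is then unique and this sum is its variance. It is a polynomial if and only if $A$ is constant.*

## 5 Separated Types

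We now allow the intercept to depend on the slope. Let $(A,B)$ equal $(a_j,b_j)$ with probability $p_j>0$ for $j=0,\dots,J$, where $J\ge1$ and $a_0>a_j$ for $j\ge1$. Define

$$c_j=p_j/p_0,\qquad r_j=a_j/a_0,\qquad S_j(x)=(a_jx+b_j-b_0)/a_0.$$

Thus $S_j(x)$ is the instrument value at which type $0$ chooses what type $j$ chooses at $x$. For $j\ge1$ it is a contraction with ratio $r_j$.

ASSUMPTION 3: *$(A,B)$ has the form just described, and there is a nonempty compact set $I$ such that $S_1(I),\dots,S_J(I)$ are disjoint subsets of the interior of $I$.*

We call such types separated. The condition is preserved by small changes in the coefficients. Comparing Lebesgue measures shows that it implies $\sum_{j\ge1}r_j<1$.

It holds for any three types with $a_1+a_2<a_0$ whose lines are not concurrent. There one takes $I$ slightly larger than the interval between the fixed points of $S_1$ and $S_2$. For any $J$ it holds when the fixed points are distinct and, given those points, the $r_j$ are small enough.

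The maps $S_j$ arise for a simple reason. A representer is a reweighting of the instrument that shifts the distribution of $w$ to first order. A reweighting designed to produce the shift through type $0$ also disturbs the other types. That disturbance can be undone through type $0$ at the points $S_j(x)$, which causes a new disturbance, and so on. The corrections accumulate on the compact set $\Lambda$ satisfying $\Lambda=\bigcup_{j\ge1}S_j(\Lambda)$. Under separation each round multiplies their squared norm by $\sum_{j\ge1}c_j^2/r_j$. The next result confirms the threshold that this suggests.

THEOREM 7: *Let Assumptions 1 and 3 hold. If*

$$\sum_{j=1}^Jp_j^2/a_j<p_0^2/a_0, \tag{5.1}$$

*a representer exists for every $\mu$. Otherwise one exists for at most countably many $\mu$.*

To describe the rate, define for $0\le\theta\le1$

$$\Psi(\theta)=\left[\sum_{j=1}^J\left(c_jr_j^{\bar\alpha(1-\theta)-\theta/2}\right)^{2/(2-\theta)}\right]^{(2-\theta)/2}.$$

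Condition (5.1) says that $\Psi(1)<1$. For $\theta'<\theta$, Hölder's inequality gives $\Psi(\theta')\le\Psi(\theta)(\sum_{j\ge1}r_j^{2\bar\alpha+1})^{(\theta-\theta')/2}$, so $\Psi$ is strictly increasing. Let $\theta^*$ solve $\Psi(\theta^*)=1$, with $\theta^*=0$ if $\Psi(0)\ge1$ and $\theta^*=1$ if $\Psi(1)\le1$.

THEOREM 8: *Let Assumptions 1, 2, and 3 hold. Then $R_n\le n^{-\theta^*/2+o(1)}$ for every $\mu$, and $R_n=n^{-\theta^*/2+o(1)}$ for all but countably many $\mu$.*

For two types this agrees with Corollary 5. In general, let $D$ solve $\sum_{j\ge1}r_j^D=1$. For similarities that map an open set to disjoint subsets of itself, as ours do, $D$ is the Hausdorff dimension of $\Lambda$ (Hutchinson, 1981). When every $c_j$ is one, the equation $\Psi(\theta)=1$ reduces to $2\bar\alpha(1-\theta)-\theta=D(2-\theta)$. Solving it gives

COROLLARY 9: *Let Assumptions 1, 2, and 3 hold with equally frequent types. For all but countably many $\mu$,*

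$$R_n=n^{-(\bar\alpha-D)/(2\bar\alpha+1-D)+o(1)}.$$

Concurrent and separated lines can give opposite answers for the same slopes and shares. Take slopes $6,3,2$ and shares $.6,.2,.2$. If the lines are not concurrent they are separated, and $\Psi(1)^2=5/9<1$.

If they are concurrent, $M(s)$ is proportional to $6^s[1+(2^{-s}+3^{-s})/3]$. By Kronecker's theorem there are real $t_k$ with $2^{-it_k}\to-1$ and $3^{-it_k}\to-1$. The bracket evaluated at $s+it_k$ then converges locally uniformly to $1-(2^{-s}+3^{-s})/3$. Since $\sqrt2+\sqrt3>3$, this limit has a real zero $s_*>-1/2$, and it is nonzero at $s_*-1$. By Hurwitz's theorem $Q$ has poles with real parts approaching $s_*$. Theorems 3 and 7 now give

COROLLARY 10: *Let Assumption 1 hold with three types having slopes $6,3,2$ and shares $.6,.2,.2$. For every $\mu$, a representer exists if and only if the three lines have no common point.*

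In Theorems 4 and 8 smoother first stage noise never lowers the exponent. With normal $\eta$, convolution maps our Hölder ball into a Hölder ball of every order, so the upper bounds apply with $\bar\alpha$ arbitrarily large. For finitely many concurrent or separated types the risk is then $n^{-1/2+o(1)}$, although $\sqrt nR_n$ still diverges when there is no representer.

We have not settled the case of types that are neither concurrent nor separated. There the corrections described above overlap and may cancel.

## 6 APPENDIX

Throughout, $C$ and $c$ are positive constants that may change from line to line. The function $\chi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$.

**Proof of Lemma 1:** Let $\epsilon=n^{-1/2}$ and let $h$ be feasible for $\omega(\epsilon)$. Let $\xi$ be standard normal and independent of $(w,x)$. Compare $y=\xi$, $\gamma_0=0$ with $y=Th(x)+\xi$, $\gamma_0=h$. Both are allowed, since $1+\operatorname{Var}(h(w)|x)\le2$. The Kullback–Leibler divergence between the two samples is $n\|Th\|^2/2\le1/2$, so their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $|L(h)|/2$. This is the lower bound.

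By homogeneity, $|L(h)|\le\omega(\epsilon)(\|h\|_\alpha+\|Th\|/\epsilon)$ for all $h$. Apply the Hahn–Banach theorem to the subspace of pairs $(h,Th)$. It gives $q$ with $\|q\|\le\omega(\epsilon)/\epsilon$ and $|L(h)-E[qTh]|\le\omega(\epsilon)\|h\|_\alpha$. Since $E[y^2|x]\le6$, the sample mean of $q(x_i)y_i$ has risk at most $(1+\sqrt6)\omega(\epsilon)$.

If $q$ is a representer then $\omega(\epsilon)\le\|q\|\epsilon$. For smooth $h$ with compact support and $L(h)\ne0$, rescaling $h$ gives $\liminf_{\epsilon\to0}\omega(\epsilon)/\epsilon\ge|L(h)|/\|Th\|$. The supremum of the right side is positive, and is infinite when there is no representer. *Q.E.D.*

**Proof of Lemma 2:** By Fourier inversion, a square integrable $q$ is a representer exactly when $E[qe^{itw}]=itE[e^{itw}]$ for all $t$. The characteristic function of $\eta$ factors out of both sides. It can be cancelled on a dense set, and hence everywhere by continuity.

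For the second claim let $h^*(w)=E[h(w+\eta)]$. Then $Th$ and $L(h)$ equal the corresponding objects for $h^*$ in the model with $\eta=0$. If $\eta$ is $b$ times an exponential variable, then $h=h^*-b\,h^{*\prime}$. Hence $h\mapsto h^*$ is an isomorphism from the Hölder space of order $\alpha$ onto that of order $\alpha+1$. Apply this $d$ times. *Q.E.D.*

From now on we set $\eta=0$ and write $\alpha$ for $\bar\alpha$. Let $f$ be the $N(\mu,1)$ density and $\psi=-f'$. For continuously differentiable $h$ with $h$ and $h'$ of polynomial growth, integration by parts gives

$$L(h)=E\left[A^{-1}\int h(Ax+B)\psi(x)dx\right]. \tag{6.1}$$

Write $\hat v(s)=\int_0^\infty x^sv(x)dx$. We use the Plancherel and Paley–Wiener theorems (Rudin, 1987, Theorems 9.13 and 19.2) after a logarithmic change of variable. The first says that $v\mapsto\hat v(\sigma+i\,\cdot)/\sqrt{2\pi}$ is unitary from $L^2(x^{2\sigma+1}dx)$ on $(0,\infty)$ onto $L^2(\mathbb R)$. The second says that $v$ vanishes on $(t,\infty)$ exactly when $t^{-s}\hat v(s)$ extends to a member of the Hardy space $H^2$ of $\operatorname{Re}s>\sigma$.

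LEMMA A1: *In the setting of Theorem 3, let $Q$ be analytic with $|Q|\le\bar Q$ on $\operatorname{Re}s>\sigma$, where $\sigma\ge-1/2$. Then there is $\zeta$ with*

$$\int|x|^{2\sigma+1}\frac{\zeta^2}{f}\le e^{\mu^2/2}\bar Q^2\int|x|^{2\sigma+1}\frac{\psi^2}{f}.$$

*It satisfies $L(h)=\int\zeta\,Th$ for every $h$ as in equation (6.1) that is $O(|w|^{\sigma'})$ at zero for some nonnegative $\sigma'>\sigma$.*

**Proof:** Work first on $(0,\infty)$. Let $V$ multiply $\hat v$ by the boundary values of $Q$ on $\operatorname{Re}s=\sigma$. It preserves real functions and has norm at most $\bar Q$ on $L^2(x^{2\sigma+1}dx)$. Multiplication by $Q$ preserves $H^2$, so $V$ preserves the property of vanishing on $(t,\infty)$. The restriction of $Vv$ to $(t,\infty)$ therefore depends only on that of $v$, and

$$\int_t^\infty x^{2\sigma+1}(Vv)^2\le\bar Q^2\int_t^\infty x^{2\sigma+1}v^2\qquad(t\ge0).$$

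Integrating over $t$ extends this bound to any nonnegative nondecreasing weight. Use the weight $1/\bar f$, where $\bar f(x)=\sup_{x'\ge x}f(x')$ satisfies $f\le\bar f\le e^{\mu^2/2}f$. This shows that $V$ has norm at most $e^{\mu^2/4}\bar Q$ for the weight $x^{2\sigma+1}/f$. Set $\zeta=V\psi$.

For $\operatorname{Re}s>\sigma$, the map $v\mapsto\hat v(s)$ is continuous in that weighted norm by the Cauchy–Schwarz inequality. Approximating $\psi$ by its truncations thus gives $\hat\zeta=Q\hat\psi$ throughout the half plane. So $M(s)\hat\zeta(s)=M(s-1)\hat\psi(s)$ for large $\operatorname{Re}s$. By uniqueness of Mellin transforms,

$$E[A^{-1}\zeta(w/A)]=E[A^{-2}\psi(w/A)]$$

for almost every $w>0$. Treat the negative half line in the same way. Multiply this identity by $h(w)$, integrate, and use equation (6.1). The integrals converge absolutely because $\int|x|^\tau|\zeta|<\infty$ for every $\tau>\sigma$. *Q.E.D.*

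Let $U_\mu(s)=\hat\psi(s)$. It is analytic on $\operatorname{Re}s>-1$ and equals $sE[x_+^{s-1}]$ on $\operatorname{Re}s>0$. Changing the signs of $x$ and $w$ replaces $U_\mu$ by $U_{-\mu}$.

LEMMA A2: *$U_\mu$ and $U_{-\mu}$ have no common zero in $\operatorname{Re}s>-1$.*

**Proof:** At $s=0$ both equal $f(0)>0$. Fix $s\ne0$ and let

$$W(\mu)=\sqrt{2\pi}e^{\mu^2/2}U_\mu(s)=\int_0^\infty x^s(x-\mu)e^{\mu x-x^2/2}dx.$$

For $\operatorname{Re}s>0$ we also have $W(\mu)=s\int_0^\infty x^{s-1}e^{\mu x-x^2/2}dx$. Comparing the two expressions gives $W''-\mu W'=sW$, which extends to $\operatorname{Re}s>-1$ by analytic continuation. The function $W(-\mu)$ solves the same equation. Now

$$W(0)=2^{s/2}\Gamma(1+s/2),\qquad W'(0)=s2^{(s-1)/2}\Gamma((s+1)/2)$$

are both nonzero. The two solutions therefore have nonzero Wronskian and cannot vanish together. *Q.E.D.*

**Proof of Theorem 3:** For i), apply Lemma A1 with $\sigma=-1/2$, set $q=\zeta/f$, and use $\int\psi^2/f=1$.

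For ii), the function $E[qx_+^s]$ is analytic on $\operatorname{Re}s>-1/2$. It is bounded by $\|q\|(E|x|^{2\operatorname{Re}s})^{1/2}$, which is $O((\operatorname{Re}s+1/2)^{-1/2})$ near the boundary. By equation (3.1) it continues $QU_\mu$. After changing signs, $QU_{-\mu}$ has a continuation with the same properties. By Lemma A2, near each point of the closed half plane we can divide by $U_\mu$ or by $U_{-\mu}$. *Q.E.D.*

**Proof of Theorem 4:** *Finite support.* For large $\operatorname{Re}s$ the term with the largest slope dominates $M$, so $Q$ is bounded there. Suppose $|Q(\sigma_k+it_k)|\to\infty$ with $\sigma_k\to\sigma_\infty>\rho$. Along a subsequence every $a_j^{it_k}$ converges. Then $M(\cdot+it_k)$ converges locally uniformly to an exponential sum that is not identically zero. Choose a small circle around $\sigma_\infty$, inside $\operatorname{Re}s>\rho$, on which this limit has no zero. For large $k$, the functions $Q(\cdot+it_k)$ are uniformly bounded on the circle, and so inside it by the maximum principle. This contradiction proves the boundedness claim.

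*Upper bound.* If $\rho<-1/2$ use Theorem 3, and if $\rho\ge\alpha$ use $\omega\le1$. Otherwise fix a noninteger $\sigma\in(\rho,\alpha)$. Let $\epsilon=\delta^{\alpha+1/2}$ with $\delta<1$, and let $h$ be feasible for $\omega(\epsilon)$.

Let $\sum_{j\le\ell}t_jw^j$ be the Taylor polynomial of $h$ at zero. Then $|Th(x)-\sum_jM(j)t_jx^j|\le C|x|^\alpha$. The polynomial in this inequality has $L^2[-\delta,\delta]$ norm at most $C\delta^{\alpha+1/2}$. Equivalence of norms on polynomials gives $|t_j|\le C\delta^{\alpha-j}$.

Put $h_1=h-\sum_{j<\sigma}t_jw^j$, so that $|L(h-h_1)|\le C\delta^{\alpha-\sigma}$, and put $\sigma'=\min(\lceil\sigma\rceil,\alpha)$. For $|x|\le\delta$ we have $|Th_1(x)|\le C\delta^{\alpha-\sigma'}|x|^{\sigma'}$. For $|x|>\delta$ we use $Th_1=Th-\sum_{j<\sigma}M(j)t_jx^j$. Together these give

$$\int|x|^{-2\sigma-1}(Th_1)^2f\le C\Big(\delta^{2(\alpha-\sigma)}+\delta^{-2\sigma-1}\epsilon^2+\sum_{j<\sigma}t_j^2\delta^{2(j-\sigma)}\Big)\le C\delta^{2(\alpha-\sigma)}.$$

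Lemma A1 and the Cauchy–Schwarz inequality give $|L(h_1)|\le C\delta^{\alpha-\sigma}$. Thus $\omega(\delta^{\alpha+1/2})\le C\delta^{\alpha-\sigma}$. Apply Lemma 1 and let $\sigma\downarrow\rho$.

*Lower bound.* By Lemma 1 only $\rho>-1/2$ needs attention. Let $s_0$ be a pole with real part $\sigma_0>-1/2$. By Lemma A2 we may assume $U_\mu(s_0)\ne0$. Let $j\ge0$ be the order to which $M(s-1)$ vanishes at $s_0$, so that $M$ vanishes there to higher order.

Set $h_0(w)=w^{s_0}(\log w)^j$ for $w>0$ and $h_0(w)=0$ otherwise. Let $\Phi(w)=E[A^{-2}\psi(w/A)]$, which is bounded with Gaussian tails. Evaluating derivatives at $s_0$,

$$Th_0(x)=\partial_s^j[M(s)x_+^s]=0,\qquad \int h_0\Phi=\partial_s^j[M(s-1)U_\mu(s)]\ne0.$$

Replace $h_0$ by its real or imaginary part so that both statements remain true.

Let $K=\log(1/\delta)$ and $h(w)=h_0(w)\{1-\chi(w/\delta)\}\chi(w/K)$. By equation (6.1) and dominated convergence, $L(h)=\int h\Phi\to\int h_0\Phi\ne0$ as $\delta\to0$.

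Since $A$ is bounded above and away from zero, $Th$ vanishes for $x\le0$ and for $C\delta\le x\le cK$. The probability that $x>cK$ is smaller than any power of $\delta$. Hence $\|Th\|\le CK^C\delta^{\sigma_0+1/2}$.

Also, $h$ is supported on $[\delta,2K]$, with $|h^{(i)}(w)|\le CK^jw^{\sigma_0-i}$ for $i\le\ell+1$. Estimating Hölder quotients separately for $w<w'\le2w$ and $w'>2w$ gives $\|h\|_\alpha\le CK^C\delta^{-(\alpha-\sigma_0)_+}$. Rescaling $h$ yields

$$\omega(\delta^{\alpha+1/2})\ge cK^{-C}\delta^{(\alpha-\sigma_0)_+}.$$

Apply Lemma 1 and let $\sigma_0$ approach $\rho$. *Q.E.D.*

We turn to separated types. An affine change of $w$ alters $L$ and the Hölder norm only by bounded factors, so take $a_0=1$ and $b_0=0$. Then

$$T=p_0(1+P),\qquad Ph=\sum_{j\ge1}c_j\,h\circ S_j,\qquad L(h)=\sum_{j\ge0}\frac{p_j}{r_j}\int(h\circ S_j)\psi. \tag{6.2}$$

For a word $u=(j_1,\dots,j_k)$ in the letters $1,\dots,J$, let $|u|=k$ and $S_u=S_{j_1}\circ\cdots\circ S_{j_k}$. Let $c_u$ and $r_u$ be the corresponding products. Then $P^kh=\sum_{|u|=k}c_u\,h\circ S_u$, and the sets $S_u(I)$ with $|u|=k$ are disjoint. With $G=(1+P)h$ we have, for every $N$,

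$$h=\sum_{k<N}(-P)^kG+(-P)^Nh. \tag{6.3}$$

The set $\Lambda=\bigcap_k\bigcup_{|u|=k}S_u(I)$ lies in the interior of $I$, and $\operatorname{dist}(S_ux,\Lambda)\le r_u\operatorname{dist}(x,\Lambda)$. Hence $|S_ux|\le|x|+C$ for all $u$. Also, for each integer $m$ there is $N_m\le C\log(2+|m|)$ such that $S_u([m,m+1])\subset I$ whenever $|u|\ge N_m$. Any quantity bounded by $C^{N_m}$ grows at most polynomially in $m$.

LEMMA A3: *If $0<\theta\le1$ and $\Psi(\theta)<1$, then $|L(h)|\le C\|h\|_\alpha^{1-\theta}\|Th\|^\theta$.*

**Proof:** We first localize $L$ to $I$. Split the integrals in equation (6.2) over the intervals $[m,m+1]$. On each, substitute equation (6.3) with $N=N_m$. For $S=S_u\circ S_j$, the Cauchy–Schwarz inequality and $|Sx|\le|x|+C$ give

$$\left|\int_m^{m+1}(G\circ S)\psi\right|\le\frac{\|G\|}{\sqrt{r_ur_j}}\sup_{[m,m+1]}\frac{|\psi|}{\sqrt{f\circ S}}\le\frac{Ce^{-m^2/5}\|G\|}{\sqrt{r_ur_j}}.$$

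The terms containing $G$ therefore total at most $C\|G\|$ in absolute value. The remaining terms evaluate $h$ only on $I$. After a change of variable they equal $\int_Ihv_m$, with $|v_m|\le Ce^{-m^2/5}$. So there is a bounded $v$, not depending on $h$, with $|L(h)-\int_Ihv|\le C\|G\|$.

Next we remove the moments of $v$. On polynomials of degree at most $\ell$, the map $1+P$ is triangular with positive diagonal and so is invertible. Hence there is such a polynomial $\pi$ with $\int_I\pi(1+P)t=\int_Ivt$ for all such polynomials $t$. Since $S_j(I)\subset I$, we can write

$$\int_Ihv=\int_I\pi G+\int_Ih\tilde v,$$

where $\tilde v$ is bounded and orthogonal on $I$ to those polynomials. The first term on the right is at most $C\|G\|$ in absolute value.

Taylor's theorem and the Cauchy–Schwarz inequality now give two bounds,

$$\left|\int_I(G\circ S_u)\tilde v\right|\le C\min\left\{r_u^\alpha\|G\|_\alpha,\ r_u^{-1/2}\|G\|_{L^2(S_u(I))}\right\}.$$

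Take their geometric mean with weights $1-\theta$ and $\theta$, multiply by $c_u$, and sum over $|u|=k$. Apply Hölder's inequality with exponents $2/(2-\theta)$ and $2/\theta$. Since the sets $S_u(I)$ are disjoint and $f$ is bounded away from zero on $I$,

$$\left|\int_I(P^kG)\tilde v\right|\le C\Psi(\theta)^k\|G\|_\alpha^{1-\theta}\|G\|^\theta.$$

The same bound holds with $h$ in place of $G$. We may therefore integrate equation (6.3) against $\tilde v$ and let $N\to\infty$. The conclusion follows from $G=Th/p_0$ and $\|G\|\le\|G\|_\alpha\le C\|h\|_\alpha$. *Q.E.D.*

For the lower bounds, fix a nonzero smooth function $e$ with compact support in the nonempty open set $O=\operatorname{int}(I)\setminus\bigcup_{j\ge1}S_j(I)$. Let $e_u=e\circ S_u^{-1}$, with $e_u=e$ for the empty word. These functions have pairwise disjoint supports, and

$$Pe=0,\qquad Pe_{ju}=c_je_u\qquad\text{on }I. \tag{6.4}$$

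Fix an even $N$ and weights $\tau_u\ge0$ on the words of length $N$ such that

$$\sum c_u\tau_u=1,\qquad \lambda=\sum r_u\tau_u<1. \tag{6.5}$$

For a concatenation $u$ of $k$ such words let $\tau_u$ be the product of their weights. Define $G_k=\sum_{|u|=kN}\tau_ue_u$ and $h_k=\sum_{i\ge0}(-P)^iG_k$.

LEMMA A4: *Each $h_k$ is smooth, has derivatives of polynomial growth, vanishes on an open subset of $I$, and satisfies $Th_k=p_0G_k$. For all but countably many $\mu$, $L(h_k)$ converges to a nonzero limit.*

**Proof:** The function $G_k$ vanishes on $\bigcup_{|u|=kN+1}S_u(I)$, a set that each $S_j$ maps into itself. So $h_k$ vanishes there too, and on $[m,m+1]$ only the terms with $i\le kN+N_m$ contribute. This proves the first sentence.

By equations (6.4) and (6.5), $P^NG_k=G_{k-1}$ on $I$. Since $N$ is even,

$$h_0=e,\qquad h_k-h_{k-1}=\sum_{i<N}(-P)^iG_k\qquad\text{on }I. \tag{6.6}$$

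We have $\int|G_k|=\lambda^k\int|e|$, so $\int_I|h_k-h_{k-1}|\le C\lambda^k$. Applying equation (6.3) to $h_k-h_{k-1}$, with $N_m$ terms, gives

$$\int_m^{m+1}|h_k-h_{k-1}|\le C(2+|m|)^C\lambda^k.$$

Thus $h_k$ converges in a polynomially weighted $L^1$ norm to some $h_\infty$ with $(1+P)h_\infty=0$. By equation (6.2), $L(h_k)\to\int\Phi\psi$, where now

$$\Phi=\sum_{j\ge0}\frac{p_j}{r_j}\,h_\infty\circ S_j=\sum_{j\ge1}p_j(r_j^{-1}-1)\,h_\infty\circ S_j.$$

The function $\Phi$ does not depend on $\mu$. The limit $\int\Phi\psi$ is the derivative at $\mu$ of the Gaussian convolution of $\Phi$, so it is analytic in $\mu$. Gaussian convolution is injective on tempered distributions. The limit therefore has at most countably many zeros unless $\Phi$ is constant.

By equations (6.4) and (6.6), $h_\infty=\sum_u(-1)^{|u|}t_ue_u$ on $I$ with all $t_u\ge0$. Moreover $\sum_jc_jt_j=1$, because $P^NG_1=e$ on $I$. On $O$ we have $h_\infty\circ S_j=-t_je$. So $\Phi$ is a nonzero multiple of $e$ on $O$ and is not constant. *Q.E.D.*

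**Proof of Theorem 7:** If $\Psi(1)<1$, Lemma A3 with $\theta=1$ gives a representer.

Suppose instead that $Z=\sum_{j\ge1}c_j^2/r_j\ge1$. Take $N=2$ and $\tau_u=c_u/(r_uZ^2)$. Then $\sum c_u\tau_u=1$. By the Cauchy–Schwarz inequality,

$$\lambda=\Big(\sum_{j\ge1}c_j\Big)^2\Big/Z^2\le\sum_{j\ge1}r_j\Big/Z<1.$$

Also $\int G_k^2=Z^{-2k}\int e^2$, and the $G_k$ have disjoint supports. The average $\bar h_K$ of $h_1,\dots,h_K$ thus has $\|T\bar h_K\|=O(K^{-1/2})$. By Lemma A4, $L(\bar h_K)$ has a nonzero limit for all but countably many $\mu$. For those $\mu$ no representer can exist. *Q.E.D.*

**Proof of Theorem 8:** The upper bound follows from Lemmas 1 and A3, or from $\omega\le1$ when $\theta^*=0$. When $\theta^*=1$ the lower bound is in Lemma 1. It remains to show, for each rational $\theta\in(\theta^*,1)$, that $\omega(\epsilon)\ge c\epsilon^\theta$ for small $\epsilon$ and all but countably many $\mu$.

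We may assume $\Psi(0)<1<\Psi(\theta)$. Indeed, if $\Psi(0)\ge1$, increase $\alpha$ to just beyond the value at which $\Psi(0)=1$. Both inequalities then hold by continuity and the strict monotonicity of $\Psi$. A lower bound for the larger $\alpha$ implies one for the original.

Group the words of length $N$ by how often each letter occurs. There are at most $(N+1)^J$ groups. Since $\Psi(\theta)>1$, for a large even $N$ some group, with $\nu$ words and common values $c_u=\bar c$ and $r_u=\bar r$, satisfies

$$\nu^{1-\theta/2}\,\bar c\,\bar r^{\,\alpha(1-\theta)-\theta/2}>1. \tag{6.7}$$

Put $\tau_u=1/(\nu\bar c)$ on this group and $\tau_u=0$ elsewhere. Define

$$X=(\bar r/\nu)^{1/2}/\bar c,\qquad Y=1/(\nu\bar c\,\bar r^{\,\alpha}).$$

Inequality (6.7) says that $X^\theta Y^{1-\theta}<1$. Since $Y\ge\Psi(0)^{-N}>1$, it follows that $X<1$. Also $\nu\bar r<1$, so $\lambda=X(\nu\bar r)^{1/2}<1$ and Lemma A4 applies.

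Disjointness of supports gives $\|G_k\|\le CX^k$ and $[G_k]_\alpha\le2Y^k[e]_\alpha$. Because $[Ph]_\alpha\le\Psi(0)[h]_\alpha$, we get $[h_k]_\alpha\le CY^k$. As $h_k$ vanishes on an open subset of $I$, Taylor's theorem gives $|h_k^{(i)}(w)|\le CY^k(1+|w|)^\alpha$ for $i\le\ell$.

Let $\tilde h_k(w)=h_k(w)\chi(w/k)$. Then $\|\tilde h_k\|_\alpha\le Ck^\alpha Y^k$. By the Gaussian tails, the truncation changes $\|Th_k\|$ and $L(h_k)$ by $O(Y^ke^{-ck^2})$. So $\|T\tilde h_k\|\le CX^k$, and outside the exceptional set of Lemma A4, $|L(\tilde h_k)|\ge c$ for large $k$. With $\epsilon_k=(X/Y)^k$, rescaling gives

$$\omega(\epsilon_k)\ge ck^{-\alpha}Y^{-k}=ck^{-\alpha}(X^\theta Y^{1-\theta})^{-k}\epsilon_k^\theta\ge c\,\epsilon_k^\theta.$$

The sequence $\epsilon_k$ is geometric and $\omega$ is nondecreasing, so the bound holds for all small $\epsilon$. *Q.E.D.*
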